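\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1}~~}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ob}{\mathbf{0}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
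\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Rbar}{\overline{R}}
\newcommand{\LD}{L_{\Delta v}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of Safe Exploration with Stability Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that learns on a physical system has to gather data without losing stability. Berkenkamp, Turchetta, Schoellig, and Krause gave an algorithm for this task and showed that it explores as much as an oracle baseline. Their analysis divides time into epochs and restarts a variance bound in each of them. In this paper, we replace that analysis with a single count. Until exploration is complete, every round either makes a new state-action pair accurately known, or measures a pair that is still uncertain afterwards. One determinant bounds the number of rounds of the second kind. The argument applies to every kernel and improves the sample complexity from a product of two terms to their sum. The printed statement needs a few corrections, which we show to be necessary. We also find that the original initialization is valid only for contracting systems, and extend the guarantees to a variant without this restriction.
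\end{abstract}

\section{Introduction}

In safe reinforcement learning, the data determine which experiments can be certified, and the certificates determine which data can be collected. It is therefore not obvious that a cautious learner makes progress. For example, a robot that can balance only near the upright position must use measurements taken there to justify moving further out.

Berkenkamp et al.~\cite{BTSK} address this problem by combining a Lyapunov function with a Gaussian process (GP) model of the dynamics. Their main result \cite[Theorem~4]{BTSK} has three parts: the certified states are attracted to the origin, every experiment leads to a state that is attracted to the origin, and the learner eventually certifies everything that an oracle with $\epsilon$-accurate measurements can. In this paper, we give a short proof of this result.

\paragraph{Related work}
The only proof of the theorem that we know is the original one, which has twelve lemmas and four corollaries. It follows the \emph{epoch} argument that Sui et al.~\cite{Sui} introduced for safe optimization and that was carried over to Markov decision processes in~\cite{Turchetta}. One bounds the confidence widths on any stretch of time during which the safe set is constant, shows that a long stretch forces an expansion, and multiplies its length by the number of expansions.

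The closest argument to ours is the \emph{counting} argument of Prajapat et al.~\cite[Theorem~1]{Prajapat}. For a scalar constraint and a normalized kernel, they use the variance inequality of~\cite{Srinivas} to bound the number of uncertain samples over the whole run. We borrow the idea of counting once. Their learner is finished as soon as its safe set is accurately known. The learner of~\cite{BTSK} is not, because it expands its safe set by only one step per round. To handle this we track a growing set of known pairs, an idea from the $E^3$ algorithm~\cite{KS}. We also evaluate each variance \emph{after} its measurement. The resulting inequality is a block version of the log-determinant bound used by Hazan et al.~\cite{HAK}.

In \emph{stability verification}, Bobiti and Lazar~\cite{BL} point out that a sampled Lyapunov test cannot succeed at the origin. They combine a test on an annulus with a local invariant set, and our variant in Sec.~\ref{sec:variant} uses their construction. The confidence intervals for the GP are standard~\cite{AY,WWR}, and we claim no simplification there.

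\paragraph{Our contributions}
We write the learner and the oracle as one monotone operator and count rounds by the growth of the known set, rather than the safe set. This removes the epochs, the restarted variance bound, and the separate comparisons with the two baselines. The proof consists of four short lemmas and uses no result from~\cite{BTSK}. It allows unnormalized kernels and correlated outputs. If $r$ pairs are safely reachable and $N$ is the statistical cost of accuracy $\epsilon$, it gives about $r+N$ samples in place of $(r+1)N$.

\section{Background and Assumptions}
\label{sec:background}

The setting is that of~\cite{BTSK}. The system is
\[
  \xb_{t+1}=f(\xb_t,\ub_t)=h(\xb_t,\ub_t)+g(\xb_t,\ub_t),\qquad f\colon\cX\times\cU\to\cX,
\]
where $h$ is known and $g$ is not. The state space $\cX\subset\mathbb{R}^q$ is compact, connected, and contains the origin, and $\cU\subset\mathbb{R}^p$. We write $\zb=(\xb,\ub)$, and $\|\cdot\|$ is the 1-norm. The region of attraction $\cR_\pi$ of a policy $\pi\colon\cX\to\cU$ is the set of states whose trajectories under $\pi$ converge to $\ob$.

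\paragraph{Model assumptions}
The first assumption concerns the dynamics and the policy class $\Pi_L$.

\begin{assumption}[continuity]
\label{as:lip}
The map $f$ is $L_f$-Lipschitz. Every $\pi\in\Pi_L$ is $L_\pi$-Lipschitz and satisfies $f(\ob,\pi(\ob))=\ob$.
\end{assumption}

The equilibrium condition is implicit in~\cite{BTSK}. A policy that violates it has $\cR_\pi=\emptyset$, since the limit of a trajectory is a fixed point.

In round $n\ge1$ the learner measures the $q$ coordinates of $f(\zb_n)$ with noise. Its model is a GP with prior mean $h$, a continuous kernel $k$ on $\cX\times\cU\times\{1,\dots,q\}$, and noise variance $\sigma^2>0$. Let $\mu_n(\zb)$ and $\Sigma_n(\zb)$ be the posterior mean and the $q\times q$ posterior covariance of $f(\zb)$ after $n$ rounds. Set
\[
  \sigma_n(\zb)=\sum_{i=1}^q\sqrt{\Sigma_n(\zb)_{ii}},\qquad
  \gamma_n=\sup_{\Kb}\tfrac12\ln\det(\Ib+\sigma^{-2}\Kb),
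\]
where $\Kb$ ranges over the kernel matrices of $nq$ points, with repetitions allowed. The quantity $\gamma_n$ is the information capacity.

\begin{assumption}[well-calibrated model]
\label{as:cal}
The sequence $\beta_n>0$ is nondecreasing, $\delta\in(0,1)$, and the following event $\cE$ has probability at least $1-\delta$: $\|f(\zb)-\mu_{n-1}(\zb)\|\le\beta_n\sigma_{n-1}(\zb)$ for all $n\ge1$ and all $\zb$.
\end{assumption}

The theorem of~\cite{BTSK} includes this assumption, with
\begin{equation}
  \beta_n=B_g+4\sigma\sqrt{\gamma_n+1+\ln(1/\delta)}.
  \label{eq:beta}
\end{equation}
There the noise is $\sigma$-sub-Gaussian and $B_g$ bounds the norm of $g$ in the reproducing kernel Hilbert space (RKHS) of $k$. Our proof works for any $\beta_n$ that satisfies Assumption~\ref{as:cal}. Remark~\ref{rem:cal} explains when the RKHS and noise conditions imply that assumption.

\paragraph{Lyapunov function}
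We are given an $L_v$-Lipschitz function $v\ge0$ on $\cX$ that vanishes exactly at the origin. We extend it to $\mathbb{R}^q$ with the same constant, so that $v(\mu_n(\zb))$ is defined. Throughout,
\[
  \cV(c)=\{\xb\in\cX\setminus\{\ob\} : v(\xb)\le c\},\qquad
  F=v\circ f,\qquad
  \LD=L_vL_f(L_\pi+1)+L_v .
\]

\paragraph{Initial safe policy}
The learner works on a finite grid $\cZ=\cX_\tau\times\cU_\tau\subset\cX\times\cU$. Every $\xb\in\cX$ is within distance $\tau$ of its nearest grid point $[\xb]_\tau$. We are given a policy $\pi_0\in\Pi_L$ and a value $c_0>0$ of $v$ such that
\[
  \cS_0=\{(\xb,\pi_0(\xb)) : \xb\in\cV(c_0)\cap\cX_\tau\}
\]
is a nonempty subset of $\cZ$.

\begin{assumption}[valid initialization]
\label{as:init}
$F(\xb,\ub)<v(\xb)-\LD\tau$ for all $(\xb,\ub)\in\cS_0$.
\end{assumption}

This says exactly that the initial confidence intervals of~\cite{BTSK}, recalled below, contain the true values. It is used there without being listed \cite[Corollary~1]{BTSK}, and the theorem is false without it (Example~\ref{ex:margin}). In Sec.~\ref{sec:variant} we remove it by changing the algorithm slightly.

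\section{Theory}
\label{sec:theory}

In this section, we express the algorithm and the baseline of~\cite{BTSK} through a common operator and then state the theorem. The proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Region of attraction}
Stability is certified from confidence intervals on $F$. They start as $\cC_0(\zb)=(-\infty,v(\xb)-\LD\tau)$ on $\cS_0$ and $\cC_0(\zb)=\mathbb{R}$ elsewhere, and are updated by
\[
  \cC_n(\zb)=\cC_{n-1}(\zb)\cap\big[v(\mu_{n-1}(\zb))\pm L_v\beta_n\sigma_{n-1}(\zb)\big].
\]
Let $l_n$ and $u_n$ be the lower and upper endpoints of $\cC_n$, and let $w_n=u_n-l_n$. On $\cE$, every interval in this intersection contains $F(\zb)$, because $v$ is $L_v$-Lipschitz and the initialization is valid. Hence, on $\cE$ and for $n\ge1$,
\begin{equation}
  F\le u_{n+1}\le u_n\le F+w_n,\qquad w_{n+1}\le w_n\le2L_v\beta_n\sigma_{n-1}.
  \label{eq:bounds}
\end{equation}
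Outside $\cE$ an interval may become empty, and the algorithm may then continue in any way.

Let $\cS\subseteq\cZ$, and let $b\colon\cS\to\mathbb{R}$ play the role of an upper bound on $F$. The pairs at which $b$ certifies a decrease of $v$ are
\[
  \cD(b,\cS)=\big\{\zb'\in\cZ : b(\zb)-v(\xb)+\LD\|\zb-\zb'\|<-\LD\tau\ \text{ for some }\zb=(\xb,\ub)\in\cS\big\}.
\]

\paragraph{Policy optimization}
Let $c(b,\cS)$ be the largest level $c$ for which some $\pi\in\Pi_L$ passes the test
\begin{equation}
  (\xb,\pi(\xb))\in\cS_0\cup\cD(b,\cS)\quad\text{for all }\xb\in\cV(c)\cap\cX_\tau.
  \label{eq:test}
\end{equation}
As in~\cite{BTSK}, the pairs in $\cS_0$ always count as certified, so $c(b,\cS)\ge c_0$. Over the reals a largest level need not exist. We therefore let $c$ range over a fixed, arbitrarily fine, finite set of values of $v$ that contains $c_0$. For Theorem~\ref{thm:main}, any other convention works equally well if the level is at least $c_0$ and nondecreasing in $\cD(b,\cS)$.

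\paragraph{Collecting measurements}
With $c=c(b,\cS)$, the pairs that are certified to map back into the level set are
\[
  T(b,\cS)=\big\{\zb'\in(\cV(c)\cap\cX_\tau)\times\cU_\tau : b(\zb)+L_vL_f\|\zb-\zb'\|\le c\ \text{ for some }\zb\in\cS\big\}.
\]
In this notation, the algorithm \cite[Eqs.~(3)--(6)]{BTSK} is
\begin{equation}
  c_n=c(u_n,\cS_{n-1}),\qquad \cS_n=T(u_n,\cS_{n-1}),\qquad \zb_n\in\argmax_{\zb\in\cS_n}w_n(\zb),
  \label{eq:alg}
\end{equation}
and $\pi_n$ is any policy that passes the test at level $c_n$. The oracle baseline \cite[Appendix~A.3]{BTSK} applies the same operator with $F+\epsilon$ in place of $u_n$. For $\epsilon\ge0$, it is given by
\[
  R_\epsilon(\cS)=\cS\cup T(F+\epsilon,\cS),\qquad \Rbar_\epsilon=\bigcup_{i\ge0}R_\epsilon^i(\cS_0).
\]
For $\epsilon>0$, the sample complexity is governed by the two quantities
\[
  r=|\Rbar_0|,\qquad N_m=\frac{8\sigma^2qL_v^2\beta_m^2\gamma_m}{\epsilon^2}.
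\]

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:lip}--\ref{as:init} hold. With probability at least $1-\delta$, the algorithm~\eqref{eq:alg} satisfies the following for all $n\ge1$ and $\epsilon>0$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
  \item $\cV(c_n)\subseteq\cR_{\pi_n}$;
  \item $f(\zb)\in\cR_{\pi_n}$ for all $\zb\in\cS_n$;
  \item $\cS_n\subseteq\Rbar_0$, and $\Rbar_\epsilon\subseteq\cS_n$ if some positive integer $m\le n$ satisfies $m>r-1+N_m$.
\end{enumerate}
In particular, $\Rbar_\epsilon\subseteq\cS_n\subseteq\Rbar_0$ for all $n\ge n^*$, where $n^*$ is the smallest integer with $n^*\ge r$ and
\begin{equation}
  \frac{n^*}{\beta_{n^*}^2\gamma_{n^*}}\ge\frac{CqL_v^2(r+1)}{\epsilon^2},\qquad C=\frac{8}{\ln(1+\sigma^{-2})}.
  \label{eq:nstar}
\end{equation}
\end{theorem}

With $\beta_n$ as in~\eqref{eq:beta}, this contains \cite[Theorem~4]{BTSK} after three corrections to the printed statement. Each correction agrees with another part of that paper, and Example~\ref{ex:chain} shows that each is necessary.
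\begin{enumerate}[label=(\alph*),itemsep=0pt]
  \item The inclusion $\Rbar_\epsilon\subseteq\cS_n$ is printed for all $n>0$. It is meant for $n\ge n^*$, as the discussion after the theorem there makes clear.
  \item The factor $L_v^2$ is printed in the denominator of~\eqref{eq:nstar}. It belongs in the numerator, as in \cite[Corollary~4]{BTSK}.
  \item The condition $n^*\ge r$ is omitted. It is present in \cite[Lemma~10]{BTSK}, where each of $r$ epochs lasts a whole number of rounds.
\end{enumerate}

The idea behind (iii) is as follows. Call a safe pair \emph{known} once its width is at most $\epsilon$. Suppose that the pair measured in some round has width at most $\epsilon$ afterwards. Either its width was larger before, so it has just become known, or the sampling rule shows that the entire safe set is now known. In both cases the known set grows, unless exploration is already complete. There are fewer than $r$ such rounds, and at most $N_m$ others before round $m$.

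Parts (i) and (ii) hold for an unexpected reason. The margin in Assumption~\ref{as:init} can be met next to the origin only if $L_f(1+L_\pi)<1$, and then every policy in $\Pi_L$ is globally stabilizing (Lemma~\ref{lem:contract}). The original initialization is thus not valid for a system such as a pendulum that can fall over. We address this next.

\section{Practical Variant and Examples}
\label{sec:variant}

For systems with unsafe states, one would like to assume only that $\pi_0$ is locally stabilizing.

\begin{assumption}[local stability]
\label{as:local}
The set $\cV(c_0)\cup\{\ob\}$ is forward invariant under $\pi_0$ and contained in $\cR_{\pi_0}$.
\end{assumption}

Two changes make this sufficient. First, we initialize $\cC_0(\zb)=(-\infty,c_0]$ on $\cS_0$. By invariance this interval contains $F(\zb)$, so~\eqref{eq:bounds} still holds. Second, for both the learner and the oracle, we replace~\eqref{eq:test} with
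\begin{equation}
  \pi=\pi_0\ \text{ on }\cV(c_0)\cup\{\ob\},\qquad
  \big([\xb]_\tau,\pi([\xb]_\tau)\big)\in\cD(b,\cS)\ \text{ for all }\xb\in\cV(c)\setminus\cV(c_0).
  \label{eq:test2}
\end{equation}
That is, we keep the initial policy near the origin and test every grid cell that meets the remaining annulus.

\begin{theorem}
\label{thm:variant}
With these two changes, all conclusions of Theorem~\ref{thm:main} hold under Assumptions~\ref{as:lip}, \ref{as:cal}, and~\ref{as:local}.
\end{theorem}

\paragraph{Examples}
The first example shows that local stability is not enough for the original test~\eqref{eq:test}. The second concerns the corrections (a)--(c).

\begin{example}
\label{ex:margin}
Let $\cX=\cU=[0,1]$, $\cX_\tau=\{0,1\}$, $\tau=1/2$, and $\cU_\tau=\{0\}$. Take $f(x,u)=(x+u)/2$, $v(x)=|x|$, $L_\pi=1$, and $c_0=1$. The policy $\pi_0=0$ stabilizes all of $\cX$. The policy $\pi(x)=\min(x,1-x)$ agrees with $\pi_0$ on the grid, so it passes~\eqref{eq:test} at the highest level whatever the data are. Under $\pi$, every $x\le1/2$ is a fixed point. Hence (i) fails.
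\end{example}

\begin{example}
\label{ex:chain}
Let $\cX=[0,4]$, $\cX_\tau=\{0,\dots,4\}$, $\tau=1/2$, and $\cU=\{0\}$, and identify pairs with states. Take $h=g=0$, $v(x)=|x|$, $L_f=0$, and $L_v=\LD=1$. Use the levels $2,3,4$ with $c_0=2$, a constant kernel $k\equiv a>0$, $\sigma=1$, $\epsilon=1/4$, and $\beta_n$ from~\eqref{eq:beta}. With standard Gaussian noise, Assumptions~\ref{as:lip}--\ref{as:init} hold (see Remark~\ref{rem:cal}). At accuracy $e\in\{0,\epsilon\}$, a state $x$ certifies a decrease at $x'$ exactly when $|x-x'|<x-1/2-e$. Thus
\[
  \cS_0=\{1,2\},\qquad R_0(\cS_0)=\{1,2,3\},\qquad \Rbar_\epsilon=\Rbar_0=\{1,2,3,4\}.
\]
Since $u_1\ge0=F$, we have $4\notin\cS_1$, so (a) is needed. As $a\to0$ we have $\gamma_1\to0$ and~\eqref{eq:nstar} holds with $n^*=1$, so (c) is needed.

For (b), take $a=1$. Then $\beta_n\sigma_{n-1}\ge4/\sqrt n\ge2$ for $n\le4$. On $\cE$, it follows that $u_n(x)=x-1/2$ on $\cS_0$ in these rounds, so no new pair is certified and $\cS_4=\cS_0$. Multiplying $v$, $L_v$, $\epsilon$, and the levels by $s>0$ changes none of the sets. If $L_v^2$ were in the denominator of~\eqref{eq:nstar}, a large $s$ would give $n^*=r=4$, although $\Rbar_\epsilon\not\subseteq\cS_4$.
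\end{example}

\section{Conclusion}

The exploration guarantee of~\cite{BTSK} follows from one monotone operator, one determinant, and one count. The count also shows that the cost of expanding the safe set and the cost of learning the model add rather than multiply. The original initialization confines the safety guarantees to contracting systems. Keeping the initial policy near the origin and testing the cells around it removes this restriction, with the same exploration proof.

\begin{thebibliography}{12}
\small
\bibitem{BTSK} F.~Berkenkamp, M.~Turchetta, A.~P. Schoellig, and A.~Krause. Safe model-based reinforcement learning with stability guarantees. In \emph{Advances in Neural Information Processing Systems}, 2017. arXiv:1705.08551.

\bibitem{Sui} Y.~Sui, A.~Gotovos, J.~W. Burdick, and A.~Krause. Safe exploration for optimization with Gaussian processes. In \emph{International Conference on Machine Learning}, 2015.

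\bibitem{Turchetta} M.~Turchetta, F.~Berkenkamp, and A.~Krause. Safe exploration in finite Markov decision processes with Gaussian processes. In \emph{Advances in Neural Information Processing Systems}, 2016. arXiv:1606.04753.

\bibitem{Prajapat} M.~Prajapat, J.~K\"ohler, M.~Turchetta, A.~Krause, and M.~N. Zeilinger. Safe guaranteed exploration for non-linear systems. arXiv:2402.06562, 2024.

\bibitem{Srinivas} N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. \emph{IEEE Transactions on Information Theory}, 58(5):3250--3265, 2012.

\bibitem{KS} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49:209--232, 2002.

\bibitem{HAK} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

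\bibitem{BL} R.~Bobiti and M.~Lazar. Sampling-based verification of Lyapunov's inequality for piecewise continuous nonlinear systems. arXiv:1609.00302, 2016.

\bibitem{AY} Y.~Abbasi-Yadkori. \emph{Online Learning for Linearly Parametrized Control Problems}. PhD thesis, University of Alberta, 2012.

\bibitem{WWR} J.~Whitehouse, Z.~S. Wu, and A.~Ramdas. On the sublinear regret of GP-UCB. arXiv:2307.07539, 2023.

\bibitem{CG} S.~R. Chowdhury and A.~Gopalan. On kernelized multi-armed bandits. In \emph{International Conference on Machine Learning}, 2017. arXiv:1704.00445.

\bibitem{Fiedler} C.~Fiedler, J.~Menn, L.~Kreisk\"other, and S.~Trimpe. On safety in safe Bayesian optimization. arXiv:2403.12948, 2024.
\end{thebibliography}

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Stability verification}

\begin{lemma}
\label{lem:contract}
Under Assumptions~\ref{as:lip} and~\ref{as:init}, we have $L_f(1+L_\pi)<1$, and $\cR_\pi=\cX$ for every $\pi\in\Pi_L$.
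\end{lemma}

\begin{proof}
Let $\yb$ be a nonzero point of $\cX_\tau$ of least norm. One exists because $\cS_0\ne\emptyset$. Since $\cX$ is connected, it contains a point of norm $\|\yb\|/2$. That point is at distance at least $\|\yb\|/2$ from every grid point, so $\|\yb\|\le2\tau$.

Since $F\ge0$, Assumption~\ref{as:init} gives $v>\LD\tau$ on the nonempty set $\cV(c_0)\cap\cX_\tau$. At the other nonzero grid points $v$ is larger still. With $\kappa=L_f(1+L_\pi)$, we obtain
\[
  (1+\kappa)L_v\tau=\LD\tau<v(\yb)\le2L_v\tau,
\]
so $\kappa<1$. The map $\xb\mapsto f(\xb,\pi(\xb))$ is $\kappa$-Lipschitz and fixes $\ob$. Hence every trajectory satisfies $\|\xb_t\|\le\kappa^t\|\xb_0\|\to0$.
\end{proof}

\subsection{Gaussian process model}

In the next lemma, the variance at $\zb_j$ is taken after $\zb_j$ has been measured. This is why no bound on the kernel is needed.

\begin{lemma}
\label{lem:det}
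For any measurement locations, $\sum_{j=1}^m\sigma_j(\zb_j)^2\le2q\sigma^2\gamma_m$.
\end{lemma}

\begin{proof}
Let $\Sigma=\Sigma_{j-1}(\zb_j)$, and let $\lambda_1,\dots,\lambda_q\ge0$ be the eigenvalues of $\sigma^{-2}\Sigma$. Gaussian conditioning gives $\Sigma_j(\zb_j)=\Sigma-\Sigma(\Sigma+\sigma^2\Ib)^{-1}\Sigma$, which has eigenvalues $\sigma^2\lambda_i/(1+\lambda_i)\le\sigma^2\ln(1+\lambda_i)$. By the Cauchy--Schwarz inequality,
\[
  \sigma_j(\zb_j)^2\le q\trace\Sigma_j(\zb_j)\le q\sigma^2\ln\det(\Ib+\sigma^{-2}\Sigma).
\]
Let $\Kb_j$ be the kernel matrix of the first $jq$ scalar measurements. Then $\Ib+\sigma^{-2}\Sigma$ is the Schur complement of $\Ib+\sigma^{-2}\Kb_{j-1}$ in $\Ib+\sigma^{-2}\Kb_j$. The log-determinants therefore sum to $\ln\det(\Ib+\sigma^{-2}\Kb_m)\le2\gamma_m$.
\end{proof}

\begin{remark}[calibration]
\label{rem:cal}
This remark is not used in the proofs of the theorems. Suppose that $\|g\|_k\le B_g$. List the scalar measurements in order, with predictable inputs $a_s$ and noise terms $\xi_s$, each $\sigma$-sub-Gaussian given the past. Put $\phi_s=k(\cdot,a_s)$, $M=\sum_{s\le nq}\xi_s\phi_s$, and $V=\sigma^2\,\mathrm{id}+\sum_{s\le nq}\phi_s\otimes\phi_s$. The self-normalized inequality of~\cite{AY}, in the form of \cite[Theorem~1]{WWR}, states that with probability at least $1-\delta$, for all $n$,
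\[
  \|V^{-1/2}M\|_k\le\sigma\sqrt{\ln\det(\Ib+\sigma^{-2}\Kb_n)+2\ln(1/\delta)}.
\]
The error of the posterior mean is $V^{-1}(M-\sigma^2g)$, and the posterior standard deviation at $a$ is $\sigma\|V^{-1/2}k(\cdot,a)\|_k$. Apply the Cauchy--Schwarz inequality, use $\|V^{-1/2}g\|_k\le B_g/\sigma$, and sum over the coordinates. This gives Assumption~\ref{as:cal} for every nondecreasing sequence
\[
  \beta_n\ge B_g+\sqrt{2\gamma_n+2\ln(1/\delta)}.
\]
The choice~\eqref{eq:beta} qualifies when $\sigma^2\ge1/8$, and a sub-Gaussian parameter can always be increased to meet this condition.

For small $\sigma$, calibration with~\eqref{eq:beta} has to remain a hypothesis. The bound \cite[Theorem~2]{CG} that~\cite{BTSK} cites for it requires a model noise variance of at least one, see also~\cite{Fiedler}. Indeed, take $q=1$, $k\equiv1$, $g=0$, $B_g=\sigma$, and noise $\pm\sigma$. After one measurement the error equals $\sigma_1/\sqrt{1+\sigma^2}$, whereas $\beta_2\to0$ as $\sigma\to0$.
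\end{remark}

\subsection{Safe exploration}
\label{sec:exploration}

We work on the event $\cE$. This subsection uses only~\eqref{eq:bounds}, Lemma~\ref{lem:det}, and two properties that the original algorithm and the variant both have by definition:
\begin{itemize}[itemsep=0pt]
  \item $u_1\le c_0$ on $\cS_0$;
  \item the level $c(b,\cS)$ is at least $c_0$ and is nondecreasing in $\cD(b,\cS)$.
\end{itemize}
Call a set $\cS\supseteq\cS_0$ \emph{$\epsilon$-closed} if $T(F+\epsilon,\cS)\subseteq\cS$.

\begin{lemma}
\label{lem:mono}
If $\cS\subseteq\cS'$ and $b'\le b$ on $\cS$, then
\begin{equation}
  T(b,\cS)\subseteq T(b',\cS').
  \label{eq:mono}
\end{equation}
Consequently, $\Rbar_\epsilon$ is the smallest $\epsilon$-closed set, $\Rbar_\epsilon\subseteq\Rbar_0$, and $\cS_{n-1}\subseteq\cS_n\subseteq\Rbar_0$ for all $n\ge1$.
\end{lemma}

\begin{proof}
A pair $\zb$ that witnesses membership in $\cD(b,\cS)$ also witnesses membership in $\cD(b',\cS')$. Hence $c(b,\cS)\le c(b',\cS')$, and so the witnesses for $T$ carry over as well. This proves~\eqref{eq:mono}.

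The iterates $R^i_\epsilon(\cS_0)$ increase in a finite set, so they stop at an $\epsilon$-closed set. By~\eqref{eq:mono} and induction, every $\epsilon$-closed set contains all of them. Also by~\eqref{eq:mono}, the $0$-closed set $\Rbar_0$ is $\epsilon$-closed, so it contains $\Rbar_\epsilon$.

Each $\zb\in\cS_0$ witnesses its own membership in $\cS_1$, because $u_1(\zb)\le c_0\le c_1$. Finally, $F\le u_{n+1}\le u_n$ and~\eqref{eq:mono} give the two induction steps
\[
  \cS_n=T(u_n,\cS_{n-1})\subseteq T(u_{n+1},\cS_n)=\cS_{n+1},\qquad
  \cS_n=T(u_n,\cS_{n-1})\subseteq T(F,\Rbar_0)\subseteq\Rbar_0.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:count}
Let $\epsilon>0$ and $m\ge1$. If $\Rbar_\epsilon\not\subseteq\cS_m$, then $m\le r-1+N_m$.
\end{lemma}

\begin{proof}
Let $\cA_j=\{\zb\in\cS_{j-1} : w_j(\zb)\le\epsilon\}$ be the set of known pairs in round $j$. These sets increase with $j$, and $\cA_j\subseteq\cS_j$.

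For $j\le m$ we have $\cA_j\ne\cS_j$. Otherwise $\cS_j=\cS_{j-1}$ and $u_j\le F+\epsilon$ on this set, so that $T(F+\epsilon,\cS_j)\subseteq T(u_j,\cS_{j-1})=\cS_j$. Then $\cS_j$ would be $\epsilon$-closed and contain $\Rbar_\epsilon$, contrary to the hypothesis. In particular $\cA_m\subsetneq\cS_m\subsetneq\Rbar_0$, and $|\cA_m|\le r-2$.

We now sort the rounds $j=1,\dots,m-1$ into two kinds.
\begin{itemize}
  \item \emph{Rounds with $w_{j+1}(\zb_j)\le\epsilon$.} If $w_j(\zb_j)>\epsilon$, then $\zb_j\in\cA_{j+1}\setminus\cA_j$. If not, the sampling rule gives $w_{j+1}\le w_j\le\epsilon$ on all of $\cS_j$, so $\cA_{j+1}=\cS_j\ne\cA_j$. The known set grows in both cases, so there are at most $r-2$ such rounds.
  \item \emph{Rounds with $w_{j+1}(\zb_j)>\epsilon$.} Here $\epsilon^2<4L_v^2\beta_m^2\sigma_j(\zb_j)^2$ by~\eqref{eq:bounds}. By Lemma~\ref{lem:det}, there are at most $N_m$ such rounds.
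\end{itemize}
Therefore $m-1\le r-2+N_m$.
\end{proof}

\subsection{Safety and policy adaptation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on $\cE$, which has probability at least $1-\delta$. Parts (i) and (ii) hold because $\cR_{\pi_n}=\cX$ by Lemma~\ref{lem:contract}. Part (iii) follows from Lemmas~\ref{lem:mono} and~\ref{lem:count}. For the last claim, $\ln(1+\sigma^{-2})\le\sigma^{-2}$ gives $8\sigma^2\le C$. Hence~\eqref{eq:nstar} and $n^*\ge r$ imply
\[
  N_{n^*}\le\frac{n^*}{r+1}<\frac{n^*}{r}\le n^*-r+1,
\]
and (iii) applies with $m=n^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variant}]
We again work on $\cE$. Appendix~\ref{sec:exploration} covers the variant, so (iii) and the claim about $n^*$ follow as above.

Fix $n$. The function $(\xb,\ub)\mapsto F(\xb,\ub)-v(\xb)$ is $\LD$-Lipschitz and $F\le u_n$, so this function is less than $-\LD\tau$ on $\cD(u_n,\cS_{n-1})$. That set is finite, so the function is at most $-\LD\tau-\eta$ on it for some $\eta>0$. The closed-loop increment $\Delta(\xb)=F(\xb,\pi_n(\xb))-v(\xb)$ is also $\LD$-Lipschitz. By~\eqref{eq:test2},
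\[
  \Delta(\xb)\le\Delta([\xb]_\tau)+\LD\tau\le-\eta\qquad\text{whenever }c_0<v(\xb)\le c_n.
\]
Along a trajectory that starts in $\cV(c_n)\cup\{\ob\}$, the value of $v$ therefore drops by at least $\eta$ per step until the state enters $\cV(c_0)\cup\{\ob\}$. From then on the trajectory follows $\pi_0$ and converges to $\ob$, by Assumption~\ref{as:local}. This proves (i).

For (ii), let $\zb'\in\cS_n$ have witness $\zb$. Then $F(\zb')\le u_n(\zb)+L_vL_f\|\zb-\zb'\|\le c_n$, so $f(\zb')\in\cV(c_n)\cup\{\ob\}\subseteq\cR_{\pi_n}$.
\end{proof}

\end{document}
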